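# IDENTIFICATION AND MINIMAX PRICING WITH AN ARBITRARILY INVALID INSTRUMENT UNDER A COMMON COPULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study offline pricing when historical prices are endogenous and the only instrument is binary and confounded. The standard nonseparable model assumes that the instrument is jointly independent of the demand shock and the rank of the price. This assumption has two parts: the instrument is exogenous, and it leaves the copula of price and shock unchanged. We prove that the first part can be deleted. For smooth demand on a bounded common price range, the second part identifies every individual demand curve, however large the violation of exogeneity. We then determine the minimax exponent of pricing regret against the true optimal policy. The rate equals that of a randomized price experiment, up to logarithms, until the violation reaches an explicit multiple of the instrument's strength. Beyond that threshold the exponent falls, but by no more than the cost of one additional covariate. A single policy attains the exponent without knowing the violation or the strength, and with high probability it does no worse than the baseline at every feature value.

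## 1 INTRODUCTION

### 1.1 BACKGROUND AND MOTIVATION

Sellers respond to market conditions that their records omit, so regressing sales on price does not recover demand. Instruments such as coupons often have the same defect, because they are issued in response to the same conditions.

Anonymous (2027) addresses this problem by bounding the violation of instrument exogeneity by a radius and maximizing worst-case improvement over a baseline. That guarantee requires the radius to cover the true violation, which conditional means do not reveal. Its regret is measured against the best robust policy, which may earn much less than the optimal one. This leaves two questions. Can the violation be learned, so that the seller can price optimally? If so, how much data does invalidity cost?

We answer both in the triangular model used to study continuous treatments with discrete instruments. In that model, the joint distribution of price and demand contains enough information to remove the violation.

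### 1.2 CONTRIBUTIONS

Our main restriction is that the dependence between the rank of the price and the rank of the demand shock is the same with and without the coupon. This dependence is otherwise unknown, and the coupon may change both marginal distributions.

Our contributions are as follows.

(i) **Identification without Exogeneity:** One binary instrument identifies a nonparametric, nonseparable demand function with no bound on the violation (Theorem 1). The violation is therefore identified as well. The proof uses a Lipschitz condition that cannot be weakened to Hölder continuity of any lower order (Proposition 2).

(ii) **Stability and a Safe Policy:** The map from the observed density to demand is Lipschitz up to a logarithm (Theorem 2). We use it to construct a policy that needs no sensitivity radius and is safe in finite samples (Theorem 3).

(iii) **The Minimax Cost of Invalidity:** Consider $d$ covariates, smoothness $s$, instrument strength $\kappa$ and violation $\gamma$, the last two measured in log odds. Theorems 3 and 4 show that the minimax regret is $n^{-E+o(1)}$, where

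$$E=\min\left\{\frac{2(s-1)}{2s+d+1},\ \frac{2(s-1+\kappa/\gamma)}{2s+d+2}\right\}.\tag{1}$$

The first term is the exponent for randomized prices.

### 1.3 RELATED WORK

**Triangular Models.** Building on Imbens & Newey (2009), Torgovitsky (2015) and D'Haultfœuille & Février (2015) showed that a binary instrument can identify a structural function that is monotone in a scalar shock. These are the closest results, and we use their idea of iterating the quantile map between instrument arms. They assume a valid instrument. We remove exogeneity, at the cost of stronger smoothness and support conditions. Gunsilius (2026) treats multivariate models, Sunada (2026) obtains optimal rates for additive outcomes, and Chernozhukov et al. (2024) use a different restriction on the copula. All three retain exogeneity.

**Identification with Invalid Instruments.** Rigobon (2003) and Klein & Vella (2010) identify linear models through heteroskedasticity. Our common copula is a nonparametric analogue of the constant correlation in the latter paper. Callaway & Li (2019) impose a related restriction across time. D'Haultfœuille et al. (2023; 2024) use crossings of the treatment distributions to remove a direct effect of the instrument. In their difference-in-differences model, the instrument transforms the outcome in the same way at every treatment level, so the transformation can be undone once it is learned. In our model it acts inside the unknown demand function, and learning it at a crossing is not enough. Bruneel-Zupanc & Beyhum (2024) allow an endogenous instrument in a nonseparable model, but pair it with a second, exogenous variable.

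**Robust Policy Learning.** Deaner (2019) shows that nonparametric instrumental regression is highly sensitive to small violations. Kallus & Zhou (2018), Diegert et al. (2026) and Anonymous (2027) bound a violation and work with the resulting identified sets. Their models impose neither a scalar shock nor a common copula, so our results do not contradict theirs.

**Proof Techniques.** Our identification argument adapts the bounded-distortion method behind Kopell's (1970) lemma on commuting diffeomorphisms. The stability proof also uses Koenigs linearization; see Navas (2011) for background on both. Xi et al. (2025) represent monotone causal models by slope fields for causal discovery. Our confidence set follows the multiscale approach of Davies & Kovac (2004).

## 2 PRELIMINARIES

### 2.1 FEATURE-BASED PRICING WITH NONSEPARABLE DEMAND

We observe features $X$, an instrument $Z\in\{0,1\}$, a price $P\in\mathcal P=[\underline p,\bar p]$ and demand $Y=Y(P)$. Potential demand is

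$$Y(p)=g(X,p,\eta),$$

where $\eta$ is an unobserved scalar shock. We measure the shock by demand at the price floor, so that $g(x,\underline p,u)=u$. Define

$$f_0(x,p)=\mathbb E\{Y(p)\mid X=x\},\qquad R(x,p)=p\,f_0(x,p).$$

A policy $\pi$ has value $V(\pi)=\mathbb E R\{X,\pi(X)\}$. Its regret is $\mathrm{Reg}(\pi)=\sup_{\pi'}V(\pi')-V(\pi)$, where the supremum is over all measurable policies.

### 2.2 INVALID INSTRUMENT WITH A COMMON COPULA

We condition on $X=x$ and suppress $x$ where possible. Let $F_z$ and $G_z$ be the distribution functions of $P$ and $\eta$ given $Z=z$, and set

$$\tau=F_1^{-1}\circ F_0,\qquad k=G_1^{-1}\circ G_0.$$

The map $\tau$ describes how the instrument shifts prices. The map $k$ describes the violation: the instrument is exogenous exactly when $k$ is the identity.

**Assumption 1.** The following hold for almost every $x$.

(a) (*Smooth monotone demand*) The shock lies in a closed, possibly unbounded interval $\mathcal U$. On $\mathcal P\times\mathcal U$, the function $g$ is $C^1$, $\partial_ug>0$, and $\partial_p\log\partial_ug$ is continuous and bounded.

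(b) (*Common support and relevance*) Both arms have positive probability. In each arm, $(P,\eta)$ has support $\mathcal P\times\mathcal U$, and its marginals have densities that are positive and continuous in the interior. The set $\{F_0=F_1\}$ has empty interior in $\mathcal P$.

(c) (*Common copula*) The law of $(F_Z(P),G_Z(\eta))$ given $Z=z$ does not depend on $z$.

(d) (*Regular violation*) The function $\log k'$ has bounded variation.

The usual condition $(F_Z(P),\eta)\perp Z$ is equivalent to (c) together with $G_0=G_1$. Part (d) does not limit the size of the violation. For example, it allows every change of location and scale. An instrument with more than two values can be restricted to any two of them.

**Example 1** (Motivating example). *Suppose that coupons are issued in weak markets. Within a market, let $(W,U)$ be the seller's private signal and the relative strength of demand. They may be dependent, but their joint law is the same in weak and normal markets. If $P=h_Z(W)$ and $\eta=l_Z(U)$ for strictly increasing functions $h_z$ and $l_z$, then (c) holds however much $l_0$ and $l_1$ differ.*

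**Example 2.** *In the main simulation of Anonymous (2027), the confounder can be written $rZ+U_0$, where $U_0$ is Gaussian and independent of $Z$, and $r\in[0,1)$ sets the violation. Price is a bounded increasing function of $(1+r/2)Z+U_0/2$. The additive noise is $100rZ+100U_0+\xi/2$, with independent Gaussian $\xi$. Assumption 1 holds for any two values of $Z$ and every $r$.*

## 3 METHODOLOGY

### 3.1 A LINEAR EQUATION FOR THE SLOPE OF DEMAND

Let $\Omega=\{(p,g(p,u)):p\in\mathcal P,\ u\in\mathcal U\}$. Exactly one individual demand curve passes through each point of $\Omega$. Its slope there defines the *slope field* $S$:

$$S(p,g(p,u))=\partial_pg(p,u).$$

Since $\partial_yS=\partial_p\log\partial_ug$, the field is Lipschitz in $y$. It therefore determines $g$ through an ordinary differential equation. Although the model is nonlinear in $g$, it places a linear restriction on $S$.

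**Proposition 1.** *Under Assumption 1, $\Omega$ is the support of $(P,Y)$ in each arm. There is a unique continuous map $K(p,y)=(\tau(p),\sigma(p,y))$ on $\Omega$, with $\sigma$ increasing in $y$, that sends the law of $(P,Y)$ in arm $0$ to its law in arm $1$. It satisfies*

$$\sigma(p,g(p,u))=g(\tau(p),k(u)).\tag{2}$$

*Consequently, at interior prices,*

$$\tau'\cdot(S\circ K)=\partial_p\sigma+S\,\partial_y\sigma.\tag{3}$$

The map $K$ is the Knothe–Rosenblatt transport between two observed laws. Thus $S$ is the only unknown in Equation (3).

### 3.2 IDENTIFICATION WITHOUT EXOGENEITY

**Theorem 1** (Point identification). *Under Assumption 1, $S$ is the only solution of Equation (3) that is continuous on $\Omega$ and Lipschitz in $y$, uniformly in $p$. Hence two models that satisfy Assumption 1 and induce the same law of $(X,Z,P,Y)$ have the same function $g$ for almost every $x$, and the same law of $(X,Z,P,\eta)$.*

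In particular, $f_0$ and all policy values are identified whenever they are finite. So is the violation $\|\mathbb E\{Y-f_0(X,P)\mid X,Z\}\|_2$, which Anonymous (2027) treats as a sensitivity parameter.

The proof follows an error in the slope along the iterates of $K$. Because the price range is bounded, $\tau$ compresses prices at a summable rate. The violation $k$ can offset this only by pressing demand curves toward a curve that it fixes. We show that the error vanishes on every such curve. The Lipschitz condition then forces it to vanish everywhere.

The structural conditions cannot simply be dropped. Without (c), a smooth positive density on the unit square is compatible with every smooth slope field that vanishes at $y=0,1$. Without a bounded common price range, take $P=W-Z$ and $Y=bP+cZ+U$ with $(W,U)\perp Z$. Then $Y=(b+t)P+(c+t)Z+(U-tW)$ is a common-copula model for every $t$. The Lipschitz condition is also sharp.

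**Proposition 2.** *For every $\beta\in(0,1)$, there is a model satisfying Assumption 1 for which Equation (3) has a second continuous solution that is uniformly $\beta$-Hölder in $y$. That solution comes from a common-copula model with the same observed law, the same $k$, and a different optimal price.*

### 3.3 SAFE POLICY IMPROVEMENT

For estimation, take $X\in[0,1]^d$ with $d\ge0$, and $P,Y\in[0,1]$. Let $\mathcal H^s(B)$ be the Hölder ball of smoothness $s$ and radius $B$. For integer $s$, this means that derivatives of order $s-1$ are Lipschitz. Fix $s\ge3$.

Let $\mathcal M$ be the set of pairs $M=(q,S)$ with the following properties:

- $q=(q_0,q_1)$ is a joint density of $(X,P,Y,Z)$, with $q_z\in\mathcal H^s(B)$ and $q_z\ge1/B$.
- $S\in\mathcal H^2(B)$ is a function of $(x,p,y)$ that vanishes at $y=0,1$.
- For every $x$, Equation (3) holds with the map $K$ computed from $q$.

Explicitly, $K=\Phi_1^{-1}\circ\Phi_0$, where

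$$\Phi_z(p,y)=\big(F_z(p),\ \mathbb P(Y\le y\mid P=p,Z=z)\big).$$

Each pair defines $g$ by integrating $S$, and then defines $\eta$, $f_0$ and $R$. Equation (3) says that $K$ maps demand curves to demand curves. Thus Equation (2) holds with $k=\sigma(0,\cdot)$, and the model has a common copula.

**Algorithm 1** Safe pricing without a sensitivity radius

**Require:** An i.i.d. sample of size $n$ with empirical law $\mathbb P_n$, the class $\mathcal M$, and a baseline $\pi_0$.

1. Set $\epsilon_n=(\log n)/n$. Let $\widehat{\mathcal M}$ contain every $M\in\mathcal M$ such that
$$|(\mathbb P_M-\mathbb P_n)(A\times\{z\})|\le C_d\big(\sqrt{B|A|\epsilon_n}+\epsilon_n\big)$$
for both $z$ and all boxes $A\subset[0,1]^{d+2}$ with rational corners. Here $|A|$ is volume, and $C_d$ is given in Appendix A.4.
2. If $\widehat{\mathcal M}$ is empty, return $\pi_0$.
3. Let $\widehat I(x)$ be the smallest closed interval containing all optimal prices at $x$ of all models in $\widehat{\mathcal M}$.
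4. **Return** the policy $\widehat\pi$ that charges the point of $\widehat I(x)$ nearest to $\pi_0(x)$.

The class $\mathcal M$ is compact in $C^1$, so $\widehat\pi$ is measurable.

## 4 THEORETICAL RESULTS

We now quantify the strength and the invalidity of the instrument.

**Assumption 2.** For constants $\kappa>0$ and $\gamma\ge0$, the following hold at every $x$.

(i) (*Strength*) $F_1(p)-F_0(p)\ge p(1-p)/B$, $F_1'(0)\ge e^\kappa F_0'(0)$, and $F_0'(1)\ge e^\kappa F_1'(1)$.

(ii) (*Violation*) $|\log(G_1'/G_0')|\le\gamma$.

(iii) (*Curvature*) $R(x,\cdot)$ is $1/B$-strongly concave.

Let $\mathcal M(\kappa,\gamma)$ be the set of models in $\mathcal M$ satisfying Assumption 2. Part (i) says that coupons lower prices, and that observing an extreme price changes the log odds of a coupon by at least $\kappa$. Part (ii) says that observing the shock would change those log odds by at most $\gamma$. This is the marginal sensitivity model of Tan (2006), applied to the instrument.

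For a function $\varphi$ on the unit square and $\nu\in[0,1)$, define

$$\|\varphi\|_\nu=\sup|\varphi|+\sup_{p,\,y\ne y'}\frac{|\varphi(p,y)-\varphi(p,y')|}{|y-y'|^{1-\nu}}.$$

Given two models and a value $x$, set $Q_z(p,y)=\int_0^y(\widetilde q_z-q_z)(x,p,t)\,dt$ and

$$D_\nu=\max_z\big(\|Q_z\|_\nu+\|\partial_pQ_z\|_\nu+\|\partial_yQ_z\|_\nu\big).$$

A larger $\nu$ gives a weaker distance. Constants in the theorems below depend only on $s,d,B,\kappa,\gamma,\nu$.

**Theorem 2** (Stability). *Let $M\in\mathcal M$ satisfy Assumption 2(i)–(ii), let $\widetilde M\in\mathcal M$, and suppose $\nu\gamma<\kappa$. At every $x$,*

$$\|\widetilde S-S\|_\infty+\|\widetilde f_0-f_0\|_\infty+\|\partial_p\widetilde f_0-\partial_pf_0\|_\infty\le C D_\nu\log(2+1/D_\nu).$$

The choice $\nu=0$ is allowed for every $\gamma$, and $D_0\le C\|\widetilde q-q\|_{C^1}$. This also controls small failures of the common copula. Suppose two processes have the same observed density, and each is within a small distance $\varepsilon$ in $C^1$ of a member of $\mathcal M(\kappa,\gamma)$ that shares its demand function. Their demand functions then differ by at most $C\varepsilon\log(1/\varepsilon)$.

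Write

$$a=\frac{s-1}{2s+d+1}.$$

**Theorem 3** (Safety and regret). *Let the true model belong to $\mathcal M(\kappa,\gamma)$, and let $n\ge2$. With probability at least $1-n^{-2}$,*

$$R\{x,\widehat\pi(x)\}\ge R\{x,\pi_0(x)\}\quad\text{for every }x.$$

*Moreover, for every $\nu\in[0,a]$ with $\nu\gamma<\kappa$,*

$$\mathbb E\,\mathrm{Reg}(\widehat\pi)\le C(\log n)^2\left(\frac{\log n}{n}\right)^{\frac{2(s-1+\nu)}{2s+d+2}}.$$

**Theorem 4** (Lower bound). *Suppose $B\ge B_0(s,d,\kappa,\gamma)$. For all large $n$, every estimated policy $\widetilde\pi$, possibly randomized, satisfies the following.*

*(i) $\sup_{\mathcal M(\kappa,\gamma)}\mathbb E\,\mathrm{Reg}(\widetilde\pi)\ge cn^{-2a}$. This holds even when the supremum is restricted to models with $\eta\perp(X,Z,P)$.*

*(ii) For each fixed $\nu\in(0,1)$ with $\nu\gamma>\kappa$,*

$$\sup_{\mathcal M(\kappa,\gamma)}\mathbb E\,\mathrm{Reg}(\widetilde\pi)\ge c\,n^{-\frac{2(s-1+\nu)}{2s+d+2}}.$$

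Since $(s-1+a)/(2s+d+2)=a$, the two theorems give the exponent in Equation (1). The critical violation is

$$\gamma^\star=\kappa\,\frac{2s+d+1}{s-1}>2\kappa.$$

For $\gamma<\gamma^\star$, confounded prices and a confounded instrument give the same rate as randomized prices, up to logarithms. This remains true when the violation is twice the strength of the instrument.

As $\gamma\to\infty$, the exponent tends to $2(s-1)/(2s+d+2)$, which is the exponent for randomized prices with $d+1$ covariates. For example, when $s=3$ and $d=0$, the exponent is $4/7$ up to $\gamma=3.5\kappa$ and then decreases toward $1/2$.

## 5 SCOPE OF THE RESULTS

The common copula is a substantive restriction. It can fail when coupons are targeted on the shock in a way that changes its dependence on price. It is refutable, because Equation (2) requires the observed maps $\sigma(\underline p,\cdot)$ and $\sigma(\bar p,\cdot)$ to be conjugate.

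The results require continuous demand and a scalar shock, so they do not cover individual purchase indicators. The rates use observations near the price floor and ceiling in both arms, and their constants can grow with $B$ and $\gamma$. Algorithm 1 searches an infinite-dimensional class. We establish its statistical properties and make no claim about its computational cost.

## A PROOFS

Superscripts on $\tau$ and $k$ denote iterates. We write $p_j=\tau^j(p)$ and $u_j=k^j(u)$ for $j\in\mathbb Z$. The notation $\asymp$ means equality up to constant factors.

### A.1 PROOF OF PROPOSITION 1

*Proof.* Since $\partial_ug(\underline p,u)=1$, Assumption 1(a) gives

$$C^{-1}\le\partial_ug\le C.\tag{4}$$

Thus $(p,u)\mapsto(p,g(p,u))$ is a $C^1$ diffeomorphism onto the closed set $\Omega$. By (b), this set is the support in each arm. By (d), $k'$ has positive finite limits at finite endpoints, so $k$ is a $C^1$ diffeomorphism of $\mathcal U$.

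By (c), the map $(\tau,k)$ sends the law of $(P,\eta)$ in arm $0$ to its law in arm $1$. Hence Equation (2) defines a transport $K$ of the required form. Differentiating Equation (2) in $p$ gives Equation (3).

Let $(\tau,\widetilde\sigma)$ be another such transport. In arm $0$, for almost every $p$, the variables $\sigma(p,Y)$ and $\widetilde\sigma(p,Y)$ have the same law given $P=p$. Both maps are increasing, so equality of the quantile functions shows that the variables agree almost surely. Continuity gives $\sigma=\widetilde\sigma$ on the support $\Omega$. □

### A.2 PROOF OF THEOREM 1

*Proof.* Let $\widetilde S$ be another solution, and define

$$\Delta=\widetilde S-S,\qquad \alpha(p,u)=\frac{\Delta(p,g(p,u))}{\partial_ug(p,u)}.\tag{5}$$

Differentiating Equation (2) in $u$ yields

$$\big[\Delta\,\partial_y\sigma-\tau'\cdot(\Delta\circ K)\big](p,g(p,u))=\partial_ug(p_1,u_1)\,\{k'(u)\alpha(p,u)-\tau'(p)\alpha(p_1,u_1)\}.\tag{6}$$

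The left side is zero by Equation (3). Iterating in both directions gives, for interior $p$,

$$(k^j)'(u)\,\alpha(p,u)=(\tau^j)'(p)\,\alpha(p_j,u_j),\qquad j\in\mathbb Z.\tag{7}$$

The function $\alpha$ is continuous. Since $\Delta$ is Lipschitz in $y$, Equation (4) gives

$$|\alpha(p,u)|\le C\{|\alpha(p,u')|+|u-u'|\}.\tag{8}$$

**Step 1: Summable compression of prices.** Suppose $\tau(p)\ne p$. A small neighborhood $I$ of $p$ has pairwise disjoint iterates, so

$$\int_I\sum_{j\in\mathbb Z}(\tau^j)'(t)\,dt=\sum_j|\tau^j(I)|\le\bar p-\underline p.$$

By relevance, the set $\mathcal D$ of interior prices with $\sum_j(\tau^j)'(p)<\infty$ is dense. It suffices to prove that $\alpha(p,u)=0$ for $p\in\mathcal D$.

**Step 2: Shocks fixed by $k$.** Suppose $k(u)=u$ and $p\in\mathcal D$. Summing absolute values in Equation (7) gives

$$|\alpha(p,u)|\sum_{j\in\mathbb Z}k'(u)^j\le\sup_t|\alpha(t,u)|\sum_{j\in\mathbb Z}(\tau^j)'(p)<\infty.$$

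The two-sided sum on the left diverges for every positive value of $k'(u)$. Hence $\alpha(p,u)=0$, and continuity gives $\alpha(\cdot,u)\equiv0$.

**Step 3: All other shocks.** Suppose $k(u)\ne u$, and let $J$ be the interval between $u$ and $u_1$. Its iterates have disjoint interiors. The oscillation of $\log(k^j)'$ on $J$ is therefore at most the total variation of $\log k'$. By the mean value theorem,

$$(k^j)'(u)\ge c\,|u_{j+1}-u_j|,\qquad j\ge0,\tag{9}$$

where $c>0$ does not depend on $j$.

The sequence $(u_j)_{j\ge0}$ is strictly monotone. If it has a finite limit $u_*$, then $k(u_*)=u_*$, and we set $w_j=|u_j-u_*|$. Otherwise we set $w_j=1+|u_j-u|$. In both cases,

$$|\alpha(p_j,u_j)|\le Cw_j,\qquad |w_{j+1}-w_j|=|u_{j+1}-u_j|.$$

The inequality follows from Equation (8), using Step 2 and $u'=u_*$ in the first case, and $u'=u$ in the second. For $p\in\mathcal D$, Equations (7) and (9) now give

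$$|\alpha(p,u)|\sum_{j\ge0}\left|\frac{w_{j+1}}{w_j}-1\right|\le C\sum_{j\ge0}(\tau^j)'(p)<\infty.$$

If the sum on the left converged, $w_j$ would have a positive finite limit. Its limit is $0$ or $\infty$, so $\alpha(p,u)=0$. This proves $\widetilde S=S$.

**Step 4: Identification.** By Proposition 1, two models with the same observed law have the same $\Omega$ and $K$, and hence the same $S$. The equation $\partial_pg=S(p,g)$ with $g(\underline p,u)=u$ has at most one solution. The models therefore share $g$, and $\eta$ is the same function of $(X,P,Y)$ in both. □

### A.3 PROOF OF THEOREM 2

We first prove a quantitative version of the preceding argument. It makes no assumption on the number or degeneracy of the fixed points of $k$.

**Lemma 1.** *Let $\tau$ and $k$ be increasing diffeomorphisms of $[0,1]$ such that $\log\tau'$ and $\log k'$ are $C_0$-Lipschitz, with $C_0\ge1$. Suppose that*

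$$p-\tau(p)\ge p(1-p)/C_0,\qquad \tau'(0)\le e^{-\kappa},\qquad \tau'(1)\ge e^\kappa,$$

*and that $|\log k'|\le\gamma$ at every fixed point of $k$. Let $\alpha$ be bounded and uniformly Lipschitz in $u$, and suppose*

$$\alpha(p,u)=\frac{\tau'(p)}{k'(u)}\alpha(p_1,u_1)+r(p,u).\tag{10}$$

*If $\nu\in[0,1)$ and $\nu\gamma<\kappa$, then*

$$|\alpha(p,u)|\le C\|r\|_\nu\log\frac1{p(1-p)},$$

*where $C$ depends only on $C_0,\kappa,\gamma,\nu$.*

*Proof of Lemma 1.* By scaling, assume $\|r\|_\nu\le1$. Each of $\tau'$ and $k'$ equals one somewhere, so both lie in $[e^{-C_0},e^{C_0}]$.

Solving Equation (10) for $\alpha(p_1,u_1)$ gives an equation of the same form for $(\tau^{-1},k^{-1})$, with a residual of norm at most $C$. After the reflection $p\mapsto1-p$, these inverse maps satisfy the hypotheses with a larger $C_0$. It therefore suffices to treat $0<p\le1/2$.

Set $\lambda=\tau'(0)$ and $L(p)=\log(1/p)$. For $p\le1/2$ and $j\ge0$,

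$$e^{-C_0j}p\le p_j\le\{1-1/(2C_0)\}^jp.$$

Summing $|\log\tau'(p_i)-\log\lambda|\le C_0p_i$ gives

$$(\tau^j)'(p)\asymp\lambda^j,\qquad L(p_j)\le L(p)+C_0j.\tag{11}$$

By symmetry, $(\tau^{-j})'(t)\le Ce^{-\kappa j}$ for $t\ge1/2$. Iterating Equation (10) gives

$$\alpha(p,u)=\sum_{j=0}^{J-1}\frac{(\tau^j)'(p)}{(k^j)'(u)}r(p_j,u_j)+\frac{(\tau^J)'(p)}{(k^J)'(u)}\alpha(p_J,u_J).\tag{12}$$

**Step 1: An attracting fixed point.** Suppose $k(u_*)=u_*$ and $\mu=k'(u_*)\le1$. Let $m$ be the least positive integer with $p_{-m}>1/2$. Then $m\le CL(p)$.

If $\mu\ge\lambda e^{1/m}$, let $J\to\infty$ in Equation (12). This gives $|\alpha(p,u_*)|\le C\sum_{j\ge0}e^{-j/m}\le Cm$.

Otherwise, iterate backward:

$$\alpha(p,u_*)=-\sum_{j=1}^J\mu^j(\tau^{-j})'(p)\,r(p_{-j},u_*)+\mu^J(\tau^{-J})'(p)\,\alpha(p_{-J},u_*).$$

For $j<m$, Equation (11) applied at $p_{-j}$ bounds the weight by $C(\mu/\lambda)^j\le C$. The step to $j=m$ costs a constant factor. For $j>m$, the weight is at most $Ce^{-\kappa(j-m)}$. Letting $J\to\infty$ again gives the bound $Cm$. In both cases,

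$$|\alpha(p,u_*)|\le CL(p).\tag{13}$$

**Step 2: Near an attracting fixed point.** Put $\theta=e^{-\kappa/2}$ and $\theta_1=(1+\theta)/2$. Choose $b>0$, depending only on $C_0$ and $\kappa$, so that $k'$ varies by at most $\theta_1-\theta$ over distance $b$. Put $\delta=(1-\theta_1)b$. Call $u$ *trapped* if $k'(u)<\theta$ and $|k(u)-u|\le\delta$.

Let $u$ be trapped, and let $I=[u-b,u+b]\cap[0,1]$. Then $k'\le\theta_1$ on $I$ and $k(I)\subset I$. Thus $I$ contains a fixed point $u_*$ with $\mu=k'(u_*)\in[e^{-\gamma},\theta_1]$. For $v\in I$, define

$$\xi(v)=\prod_{j\ge0}\frac{\mu}{k'(k^j(v))}.$$

Since $|k^j(v)-u_*|\le\theta_1^j|v-u_*|$, the product converges, and every partial product has logarithm at most $C|v-u_*|$ in absolute value. Hence

$$(k^j)'(v)\asymp\mu^j,\quad |k^j(v)-u_*|\le C\mu^j,\quad |\xi(v)-1|\le C|v-u_*|,\quad \xi(v)=\frac{\mu\,\xi(k(v))}{k'(v)}.$$

The last identity shows that

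$$\alpha_1(p,v)=\alpha(p,v)-\alpha(p,u_*)\xi(v),\qquad r_1(p,v)=r(p,v)-r(p,u_*)\xi(v)$$

also satisfy Equation (10) for $v\in I$. Moreover, $|r_1|\le C|v-u_*|^{1-\nu}$, and $|\alpha_1|\le C_\alpha|v-u_*|$ for some finite $C_\alpha$.

Apply Equation (12) to this pair. The remainder is at most $CC_\alpha\lambda^J$, which tends to zero. Therefore

$$|\alpha_1(p,u)|\le C\sum_{j\ge0}(\lambda\mu^{-\nu})^j\le C\sum_{j\ge0}e^{-(\kappa-\nu\gamma)j}\le C.$$

Together with Equation (13), this gives $|\alpha(p,u)|\le CL(p)$ for every trapped $u$.

**Step 3: An arbitrary shock.** Let $J\ge0$ be the first index for which $u_J$ is trapped, with $J=\infty$ if there is none. The orbit is monotone, so at most $1/\delta$ indices satisfy $|u_{j+1}-u_j|>\delta$. At every other index before $J$, we have $k'(u_j)\ge\theta$. Hence $(k^j)'(u)\ge c\theta^j$ for $j\le J$.

Since $\lambda\le\theta^2$, the weights in Equation (12) are at most $C\theta^j$, and the sum is bounded. If $J$ is finite, Step 2 and Equation (11) bound the remainder by $C\theta^J\{L(p)+C_0J\}\le CL(p)$. If $J=\infty$, the remainder tends to zero. □

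*Proof of Theorem 2.* Fix $x$.

**Step 1: Perturbation of the transport.** Let $T$ and $\widetilde T$ be Lipschitz self-maps of the square whose first components depend only on $p$. For $\psi\in\mathcal H^2(C)$,

$$\|\varphi_1\varphi_2\|_\nu\le\|\varphi_1\|_\nu\|\varphi_2\|_\nu,\quad \|\varphi\circ T\|_\nu\le C\|\varphi\|_\nu,\quad \|\psi\circ\widetilde T-\psi\circ T\|_\nu\le C\|\widetilde T-T\|_\nu.\tag{14}$$

For the last bound, write the difference as $(\widetilde T-T)\cdot\int_0^1\nabla\psi\{T+t(\widetilde T-T)\}\,dt$. The integral is bounded and Lipschitz.

Each $\Phi_z$ has a triangular Jacobian with diagonal entries in $[B^{-2},B^2]$. Since $s\ge3$, these maps and their inverses lie in $\mathcal H^3(C)$. The entries of $\Phi_z$ and $\nabla\Phi_z$ are built from $\int_0^yq_z$, its first derivatives and its integrals in $p$, by sums, products and quotients with denominators bounded away from zero. Hence

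$$\|\widetilde\Phi_z-\Phi_z\|_\nu+\|\nabla\widetilde\Phi_z-\nabla\Phi_z\|_\nu\le CD_\nu.$$

We also have

$$\Phi_1\circ\widetilde K-\Phi_1\circ K=(\Phi_1-\widetilde\Phi_1)\circ\widetilde K+\widetilde\Phi_0-\Phi_0,\qquad \nabla K=\{(\nabla\Phi_1)^{-1}\circ K\}\nabla\Phi_0.$$

Apply Equation (14), first with $\psi=\Phi_1^{-1}$ and then with $\psi=(\nabla\Phi_1)^{-1}$. This gives

$$\|\widetilde K-K\|_\nu+\|\nabla\widetilde K-\nabla K\|_\nu\le CD_\nu.\tag{15}$$

**Step 2: The slope field.** Define $\Delta$ and $\alpha$ by Equation (5). Subtracting Equation (3) for the two models gives

$$\Delta\,\partial_y\sigma-\tau'\cdot(\Delta\circ K)=\widetilde S\,\partial_y(\sigma-\widetilde\sigma)+\partial_p(\sigma-\widetilde\sigma)+\widetilde\tau'\cdot(\widetilde S\circ\widetilde K)-\tau'\cdot(\widetilde S\circ K).$$

By Equations (14) and (15), the right side has norm at most $CD_\nu$. The function $\partial_ug=\exp\int_0^p\partial_yS(t,g(t,u))\,dt$ is Lipschitz and bounded above and away from zero. The same holds for $k'$ and $\tau'$. Equation (6) therefore gives Equation (10) with $\|r\|_\nu\le CD_\nu$, and $\alpha$ is bounded and Lipschitz in $u$.

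The remaining hypotheses of Lemma 1 follow from Assumption 2. Indeed, $F_1(p)-F_1(\tau(p))=F_1(p)-F_0(p)$ and $F_1'\le B^2$. At their respective fixed points, $\tau'=F_0'/F_1'$ and $k'=G_0'/G_1'$. Thus

$$|\Delta(p,y)|\le CD_\nu\log\frac1{p(1-p)}.$$

If $0<D_\nu<1/4$, apply this bound on $[D_\nu,1-D_\nu]$ and use that $\Delta$ is Lipschitz in $p$. We obtain $\|\Delta\|_\infty\le CD_\nu\log(2+1/D_\nu)$. The other cases are immediate.

**Step 3: Mean demand.** Let $\Psi_p(p',y)$ be the value at $p$ of the demand curve through $(p',y)$. Grönwall's inequality gives $\|\widetilde\Psi-\Psi\|_\infty\le C\|\Delta\|_\infty$. Moreover,

$$f_0(x,p)=\mathbb E\{\Psi_p(P,Y)\mid X=x\},\qquad \partial_pf_0(x,p)=\mathbb E[S\{p,\Psi_p(P,Y)\}\mid X=x].$$

The two conditional densities of $(P,Y)$ differ by at most $CD_\nu$. Comparing these expectations completes the proof. □

### A.4 PROOF OF THEOREM 3

**Lemma 2.** *Let $v\in\mathcal H^s(C_0)$ on $[0,1]^m$, and let $0<\epsilon\le1$. Suppose that $|\int_Av|\le C_0(\sqrt{|A|\epsilon}+\epsilon)$ for every box $A$. With $h=\epsilon^{1/(2s+m)}$, we have $\|v\|_\infty\le Ch^s$ and $\|\nabla v\|_\infty\le Ch^{s-1}$.*

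*Proof of Lemma 2.* Fix a point and a cube $J\subset[0,1]^m$ of side $h$ containing it. Let $T$ be the Taylor polynomial of $v$ at the point, so that $|v-T|\le Ch^s$ on $J$. Then

$$\sup_{A\subset J}h^{-m}\Big|\int_AT\Big|\le C\big(h^s+\sqrt{\epsilon/h^m}+\epsilon/h^m\big)\le Ch^s.$$

After rescaling $J$ to the unit cube, the left side is a norm on a fixed finite-dimensional space of polynomials. It therefore controls $|T|+h|\nabla T|$ on $J$. Evaluating at the chosen point proves the claim. □

*Proof of Theorem 3.*

**Step 1: Coverage and safety.** We use the following consequence of the relative deviation inequalities in Boucheron et al. (2005, Theorem 5.1). For a class of sets of finite VC dimension, with probability at least $1-n^{-2}$,

$$|\mathbb P(A)-\mathbb P_n(A)|\le C\big(\sqrt{\mathbb P(A)\epsilon_n}+\epsilon_n\big)$$

for every $A$ in the class, where $C$ depends only on that dimension. Let $C_d$ be this constant for the sets in Algorithm 1. Since $q_z\le B$, the true model belongs to $\widehat{\mathcal M}$ on this event, which we now assume.

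The true optimal price $p^\star(x)$ then lies in $\widehat I(x)$. Hence $\widehat\pi(x)$ lies between $\pi_0(x)$ and $p^\star(x)$. Concavity of revenue proves the safety claim.

**Step 2: Diameter of the confidence set.** Take $\widetilde M\in\widehat{\mathcal M}$, and put $v=\widetilde q_z-q_z$ and $h=\epsilon_n^{1/(2s+d+2)}$. The box constraints imply the hypothesis of Lemma 2 for rational boxes, and hence for all boxes. Thus $\|v\|_\infty\le Ch^s$ and $\|\nabla v\|_\infty\le Ch^{s-1}$. Interpolation gives

$$\|\partial_yQ_z\|_\nu=\|v\|_\nu\le Ch^{s-1+\nu}.$$

For an interval $J$ of length $t$, let $v_J(x,p)=t^{-1}\int_Jv(x,p,y)\,dy$. If $t\le h$, the preceding bounds give $|v_J|+|\partial_pv_J|\le Ch^{s-1}$. If $t>h$, apply Lemma 2 to $v_J$ with $m=d+1$ and $\epsilon=\epsilon_n/t$. This gives

$$|v_J|+|\partial_pv_J|\le C(\epsilon_n/t)^a=Ch^{s-1}(h/t)^a.$$

The increments of $Q_z$ and $\partial_pQ_z$ over $J$ are $tv_J$ and $t\,\partial_pv_J$. Since $\nu\le a$, both are at most $Ch^{s-1+\nu}t^{1-\nu}$ in either case. Both functions vanish at $y=0$. Therefore $D_\nu\le Ch^{s-1+\nu}$, uniformly in $x$ and $\widetilde M$.

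**Step 3: Regret.** Theorem 2 gives

$$\|\partial_p(\widetilde R-R)\|_\infty\le t_n:=Ch^{s-1+\nu}\log n.$$

If $\widetilde p$ maximizes $\widetilde R(x,\cdot)$, then

$$\frac{|\widetilde p-p^\star|^2}{2B}\le R(x,p^\star)-R(x,\widetilde p)\le t_n|\widetilde p-p^\star|.$$

The loss at $\widetilde p$ is thus at most $2Bt_n^2$. By concavity, the same bound holds throughout $\widehat I(x)$. The complement of the coverage event contributes at most $n^{-2}$ to expected regret. □

### A.5 PROOF OF THEOREM 4

*Proof.* We perturb demand near the optimal price. For part (ii), we repeat the perturbation along an orbit of $K$. Its effects on the observed law then cancel except in two small regions near the price floor and ceiling.

**Step 1: A base model.** Define

$$m_t(u)=\frac{e^{-t}u}{1-u+e^{-t}u}.$$

These maps satisfy $m_t\circ m_{t'}=m_{t+t'}$ and $e^{-|t|}\le m_t'\le e^{|t|}$. Take $\tau=m_\kappa$ and $k=m_{\gamma'}$, with $\gamma'\in[0,\gamma]$ chosen below. Let $X,Z,P_0,U$ be independent and uniform on $[0,1]^d$, $\{0,1\}$, $[0,1]$ and $[0,1]$. Set

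$$P=\tau^Z(P_0),\qquad \eta=k^Z(U).$$

Let $g_0(p,\cdot)$ be the increasing map from the law of $\eta$ to the law on $[0,1]$ with density proportional to $e^{\vartheta(p)y}$ and mean $0.8-0.6p$. This is a smooth family of diffeomorphisms. Revenue is $0.8p-0.6p^2$, with maximizer $p^\star=2/3$. Relabeling the shock as $g_0(0,\eta)$ restores our normalization and changes none of the conditions.

We have $F_1(p)-F_0(p)\ge(1-e^{-\kappa})p(1-p)$, and the endpoint density ratios are $e^{\pm\kappa}$. Choose $B_0$ so that, for every $\gamma'\in[0,\gamma]$, this model belongs to $\mathcal M(\kappa,\gamma)$ with $B_0/2$ in place of $B$.

**Step 2: Perturbations.** Choose the parameters as follows.

| Part | $\gamma'$ | $h$ | $N$ | $\ell=he^{\kappa N}$ |
|---|---|---|---|---|
| (i) | $0$ | $n^{-1/(2s+d+1)}$ | $0$ | $h$ |
| (ii) | $\kappa/\nu$ | $n^{-1/(2s+d+2)}$ | $\lfloor\log(1/h)/\gamma'\rfloor$ | $\asymp h^{1-\nu}$ |

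In both cases $\ell\to0$. For large $n$, the interval $I=[p^\star-\ell,p^\star+\ell]$ therefore has disjoint iterates under $\tau$.

Place $\lfloor1/h\rfloor^d$ disjoint cubes of side $h$ in $[0,1]^d$. On cube $i$, let $\chi_i$ be a rescaled copy of a fixed smooth bump supported in the interior. Require the bump to equal one on the concentric cube of half the side length, which we call the core. For signs $\omega_i\in\{-1,1\}$, put $\chi_\omega=\sum_i\omega_i\chi_i$. When $d=0$, this is a single sign.

Fix smooth functions $\phi$ and $\psi$. The function $\phi$ is supported in $(-1,1)$, with $\phi(0)=0$ and $\phi'(0)=1$. The function $\psi$ is nonnegative, nonzero and supported in the interior of $J=[1/4,3/4]$. For a small constant $c_0>0$, define increasing diffeomorphisms of $[0,1]$ by

$$A^{(0)}_{x,p}(u)=u+c_0h^s\chi_\omega(x)\,\phi\Big(\frac{p-p^\star}{\ell}\Big)\psi(u),\qquad A^{(j)}_{x,p}=k^j\circ A^{(0)}_{x,\tau^{-j}(p)}\circ k^{-j}.$$

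The map $A^{(j)}$ differs from the identity only when $(p,u)\in\tau^j(I)\times k^j(J)$. Also,

$$A^{(j+1)}_{x,\tau(p)}\circ k=k\circ A^{(j)}_{x,p}.\tag{16}$$

Let $A_{x,p}=A^{(j)}_{x,p}$ when $p\in\tau^j(I)$ and $|j|\le N$, and let it be the identity otherwise. Define model $\omega$ by $P=\tau^Z(P_0)$ and

$$Y(p)=g_0\{p,A_{X,p}(\eta)\},\qquad \eta=\begin{cases}U&\text{in part (i)},\\ k^Z\{A_{X,P_0}^{-1}(U)\}&\text{in part (ii)}.\end{cases}$$

In both cases the arms are related by $(\tau,k)$. They therefore have a common copula, and Equation (3) holds. In part (i), $\eta\perp(X,Z,P)$.

**Step 3: Derivative bounds.** Fix a compact subinterval of $(0,1)$. On it, the maps $e^tm_t$ for $t\ge0$ and $e^{-t}(m_t-1)$ for $t\le0$ have derivatives of every order bounded uniformly in $t$. Their first derivatives are uniformly bounded away from zero. In particular,

$$|\tau^j(I)|\asymp\ell e^{-\kappa|j|},\qquad |k^j(J)|\asymp e^{-\gamma'|j|}.\tag{17}$$

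Rescale each $x$-cube and the intervals $I$, $J$, $\tau^j(I)$ and $k^j(J)$ to unit size. The restricted maps $\tau^j$ and $k^j$, and their inverses, then have uniformly bounded derivatives. In these coordinates, every derivative of $A^{(j)}-\mathrm{id}$ and $(A^{(j)})^{-1}-\mathrm{id}$ is $O(c_0h^s)$, uniformly in $j$.

For $|j|\le N+1$, both lengths in Equation (17) are at least $ch$. Returning to the original coordinates gives, for every fixed $i\ge0$,

$$\|\nabla^i(A^{(j)}-u)\|_\infty+\|\nabla^i(\partial_uA^{(j)}-1)\|_\infty\le C_ic_0h^{s-i}.\tag{18}$$

Here derivatives are taken in $(x,p,u)$. The same bounds hold for the inverse maps.

**Step 4: The observed laws.** In part (i), $Y=g_0\{P,A_{X,P}(U)\}$. Over each $x$-cube, the density differs from the base density on a set of volume $O(h^{d+1})$.

In part (ii), arm $0$ has $Y=g_0(P,U)$, exactly as in the base model. In arm $1$, Equation (16) gives $Y=g_0[P,W_{X,P}\{k(U)\}]$, where

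$$W_{x,p}=\begin{cases}A^{(-N)}_{x,p},&p\in\tau^{-N}(I),\\ (A^{(N+1)}_{x,p})^{-1},&p\in\tau^{N+1}(I),\\ \mathrm{id},&\text{otherwise}.\end{cases}$$

For $j=-N$ and $j=N+1$, both lengths in Equation (17) are of order $h$. Over each $x$-cube, the density therefore changes on a set of volume $O(h^{d+2})$.

In both parts, the change-of-variables formula and Equation (18) show that the density perturbation has derivatives of order $i$ bounded by $Cc_0h^{s-i}$. Its Hölder norm of order $s$ is thus $O(c_0)$.

If $\omega$ and $\omega'$ differ in one sign, their densities differ only over one $x$-cube. By the choice of $h$, their chi-squared divergence is at most $Cc_0^2/n$. For small $c_0$, the laws of the two samples are within $1/2$ in total variation.

**Step 5: Membership in the class.** At the point $y=g_0(p,w)$, the slope field differs from the base field by

$$\partial_ug_0(p,w)\,(\partial_pA_{x,p})(A_{x,p}^{-1}(w)).\tag{19}$$

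Its derivatives of order $i$ are $O(c_0h^{s-1-i})$. Since $s\ge3$, its Hölder norm of order $2$ is $O(c_0)$. It vanishes at $y=0,1$. With Step 4, this shows that every model belongs to $\mathcal M$ when $c_0$ is small.

The price distributions are unchanged, so Assumption 2(i) holds. In part (i), the violation is zero. In part (ii), the density of $A_{x,P_0}^{-1}(U)$ is

$$\int_0^1\partial_uA_{x,p}(u)\,dp=1+O(c_0h^s).$$

The shock density in each arm is therefore its base density times $1+O(c_0h^s)$. Since $\gamma'<\gamma$, Assumption 2(ii) holds for large $n$.

Let $G_\omega(\cdot\mid x)$ be the law of the shock given $X=x$. Revenue is

$$R_\omega(x,p)=p\int g_0\{p,A_{x,p}(u)\}\,dG_\omega(u\mid x).$$

Equation (18) gives $\partial_p^2R_\omega=-1.2+O(h^{s-2})$, which lies in $[-2,-1]$ for large $n$. This verifies Assumption 2(iii).

**Step 6: Regret.** Since $A_{x,p^\star}$ is the identity,

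$$\partial_pR_\omega(x,p^\star)=\frac{c_0h^s}{\ell}\,\chi_\omega(x)\,p^\star\int\partial_ug_0(p^\star,u)\psi(u)\,dG_\omega(u\mid x)+O(c_0h^s).\tag{20}$$

The integral is bounded below by a positive constant, and $\ell\to0$. On the core of cube $i$, this derivative has sign $\omega_i$ and magnitude at least $ch^s/\ell$. By the curvature bounds, any price with $\omega_i(p-p^\star)\le0$ loses at least $c(h^s/\ell)^2$.

We finish with Assouad's argument. Fix $x$ in that core, and pair the sign vectors that differ only at $i$. By Step 4, the two probabilities of choosing such a price sum to at least $1/2$. Average over $\omega$ and integrate over the cores, whose total volume is bounded below. This gives

$$\max_\omega\mathbb E_\omega\mathrm{Reg}(\widetilde\pi)\ge c(h^s/\ell)^2.$$

The right side is of order $h^{2(s-1)}$ in part (i) and $h^{2(s-1+\nu)}$ in part (ii). Substituting the values of $h$ proves both claims. □

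### A.6 PROOF OF PROPOSITION 2

*Proof.* Use the construction for part (ii) of Theorem 4 with $d=0$, $h=1$, $N=\infty$ and $\gamma'=\kappa/(1-\beta)$. Take $\ell$ and $c_0$ small and fixed. Equation (16) now cancels the perturbation at every price. The observed law and the map $k$ are therefore those of the base model, which satisfies Assumption 1.

The rescaling argument in Step 3 is uniform in $j$. It shows that $A^{(j)}-\mathrm{id}\to0$ uniformly as $|j|\to\infty$, so the new demand curves are continuous up to the boundary. It also shows that, on $\tau^j(I)$, the slope perturbation in Equation (19) is $O(e^{(\kappa-\gamma')|j|})$ and its $y$-derivative is $O(e^{\kappa|j|})$.

Since $\gamma'>\kappa$, this perturbation extends continuously by zero to $p=0,1$. By interpolation, its $\beta$-Hölder constant in $y$ is at most

$$C\exp[\{\kappa-(1-\beta)\gamma'\}|j|]=C.$$

The new model has a common copula, so its slope field solves Equation (3). Finally, the remainder in Equation (20) is $O(c_0)$ uniformly in $\ell$. For small $\ell$, the derivative of revenue at $p^\star$ is therefore nonzero, and $p^\star$ is no longer optimal. □
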